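# The weakest selection that a network can turn into collective accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the collective estimation game of Wang et al., individuals on a network decide whether to share samples with their neighbors. The group's error depends on the size of the evolutionary advantage of sharing, and not only on its sign. We ask how weak selection can be before no network can exploit it. We consider connected unweighted graphs on $N$ vertices, equal samples, rare exploration, and fixed benefit and cost $b>c>0$. We prove that the weak-selection slope of the log-odds of sharing never exceeds $b-c$ times the number of links. Hierarchical networks attain this bound asymptotically for every link budget $N\ll m\ll N^2$. For such budgets, if the selection strength $\theta$ satisfies $\theta m\to\vartheta<\infty$, the smallest error tends to $1/(1+e^{(b-c)\vartheta})$ times the error without sharing. Without a budget, the largest slope has order $N^2$, whereas regular graphs reach at most order $N$. In the range $\theta\ll 1/N$, the optimal error vanishes exactly when $\theta N^2\to\infty$, while regular graphs asymptotically retain at least half of the error.

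## 1 Introduction

A group estimates an unknown quantity better when its members pool their observations, but passing on an observation can be costly. Wang et al. [1] model this conflict as an evolutionary game on a network. When exploration is rare, the population alternates between full sharing and no sharing, with odds equal to the ratio of two fixation probabilities [2]. Wang et al. expand this ratio to first order in the selection strength $\theta$ and find the best degree for regular graphs.

Most weak-selection theory concerns the sign of the first-order term, and hence the critical benefit-to-cost ratio [3–5]. That ratio can be lowered by joining communities [6] or, under Birth-death updating, by tuning contact weights [7]. A favorable sign is not enough for estimation. If sharing is only slightly favored, the population spends about half of its time without sharing, and about half of the error remains. A large advantage is available at fixed or strong selection on the networks of Svoboda and Chatterjee [8,9]. When $\theta$ vanishes with the population size, the known scale for regular graphs of fixed degree is $\theta\sim1/N$ [1,10]. For constant fitness differences, the amplifiers of Allen et al. [11] improve the first-order response by factors of up to $3/2$.

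This suggests a question. How small can $\theta$ be if some network is still to make the group accurate, and what does that network look like?

Here we answer it for equal samples and $b>c>0$, optimizing over all connected unweighted graphs. An identity valid on every graph bounds the response to selection by the number of links. A hierarchy of cliques around one hub matches this bound, and for $\theta\ll1/N$ it places the threshold at $\theta\sim N^{-2}$. We know of no earlier graph family with a positive response of order larger than $N$ in this game.

## 2 Results

### 2.1 Model of strategic sharing

We use the uniform model of [1]. Let $G$ be a connected simple graph with $N\ge3$ vertices, $m(G)$ edges, degrees $k_i$ and average degree $\bar k$. Each individual draws $s$ balls from a box with color distribution $\mathbf p$. Put $\gamma=1-\sum_\alpha p_\alpha^2>0$. An individual who sees $S$ samples has expected squared error $\gamma/S$ and receives the reward $RS/\gamma$. Each sharing neighbor is therefore worth $b=Rs/\gamma$.

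A sharer ($x_j=1$) pays $c$ per neighbor, and a withholder ($x_j=0$) pays nothing. Up to a common constant, the payoff is

$$u_j=b\sum_{i\sim j}x_i-c\,k_jx_j .$$

At each step a uniformly chosen individual copies a neighbor $j$, chosen with probability proportional to $e^{\theta u_j}$. Throughout, $b>c>0$ are fixed, and $\theta>0$ may depend on $N$.

Let $\rho_S$ and $\rho_W$ be the fixation probabilities of a uniformly placed sharer and withholder. Define the log-odds of sharing and its weak-selection slope by

$$\Lambda(G)=\log\frac{\rho_S}{\rho_W},\qquad \sigma(G)=\frac{\partial\Lambda}{\partial\theta}\Big|_{\theta=0}.$$

In the limit of rare exploration, the sharing rate is $t_S=1/(1+e^{-\Lambda})$. The average individual error [1], divided by its value $\gamma/s$ without sharing, is

$$\mathcal E(G)=1-t_S+t_S\,\omega(G),\qquad \omega(G)=\frac1N\sum_i\frac1{k_i+1}. \tag{1}$$

The letter $C$ denotes absolute constants, which may change from line to line.

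### 2.2 The largest response to weak selection

For $k$-regular graphs, the formula in [1] gives $\sigma=b(N-2k)-ck(N-2)$. This is always less than $bN$, and it is negative once $k\ge b/c$. General graphs can do better by a factor of order $N$.

**Theorem 1.** *Every connected graph satisfies*

$$\sigma(G)\le (b-c)\,m(G)-\frac{c}{32}\,(\bar k-2)_+^2 . \tag{2}$$

*Conversely, if $m/N\to\infty$ and $m\le2^{-27}N^2$, there are connected graphs with $N$ vertices and at most $m$ edges such that*

$$\sigma(G)\ge (b-c-o(1))\,m-Cb\,(m/N)^2 . \tag{3}$$

*Consequently, for all sufficiently large $N$, the maximum of $\sigma$ over connected $N$-vertex graphs lies between two positive absolute multiples of $(b-c)^2N^2/b$.*

### 2.3 The optimal error for a given number of links

The first-order term does not determine $t_S$ once $\theta\sigma$ is of order one. The next result covers that regime.

**Theorem 2.** *Suppose that $m/N\to\infty$, $m/N^2\to0$ and $\theta m\to\vartheta\in[0,\infty)$. Then, over connected graphs with $N$ vertices and at most $m$ edges,*

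$$\min_G\mathcal E(G)\longrightarrow\frac1{1+e^{(b-c)\vartheta}} .$$

The networks that attain this limit depend only on $N$ and $m$. They maximize the limiting sharing rate, and their error under full sharing tends to zero. In this regime the two objectives balanced in [1] can therefore be met together.

### 2.4 Identifying the critical selection strength

Let $\mathcal E_N^*$ be the minimum error over all connected graphs with $N$ vertices.

**Theorem 3.** *Suppose that $\theta N\to0$.*

1. *If $\theta N^2\to0$, then $\mathcal E_N^*\to1/2$.*
2. *If $\theta N^2\to\vartheta\in(0,\infty)$, then all limit points of $\mathcal E_N^*$ lie strictly between $0$ and $1/2$.*
3. *If $\theta N^2\to\infty$, then $\mathcal E_N^*\to0$.*

*In each case, every sequence of connected regular graphs has $\liminf\mathcal E\ge1/2$.*

### 2.5 Structure of the optimal networks

Fix a hub $h$. A *lollipop of level $q$* is a clique on $v_q=2^{7q}$ vertices, one of which, the *door*, is joined to $h$ by a path of $\ell_q=2^{3q}$ edges. The other clique vertices are called *inner*, and the interior vertices of the path form the *stick*. Our networks consist of the hub, leaves attached to it, and lollipops of many consecutive levels.

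**Proposition 4.** *Let $m/N\to\infty$ and $m\le2^{-27}N^2$. For large $N$ there is such a network $G_{N,m}$ on $N$ vertices with the following properties.*

*(a) $m(1-Cm/N^2-o(1))\le m(G_{N,m})\le m$.*

*(b) $\omega(G_{N,m})\to0$, and the fraction $\zeta$ of the hub's neighbors that are not leaves tends to $0$.*

*(c) Start two independent rate-one random walks, one at any given vertex and one from the stationary distribution. The probability that they first meet at a vertex other than $h$ is at most $Cm/N^2$.*

Informally, each vertex contributes to the direction of selection according to how often ancestral lines merge there. Sharing loses inside a clique, but it wins at a hub whose neighbors almost always agree with it. The hierarchy makes nearly all mergers of distant lines occur at the hub. The cliques then supply information and damp random drift, while the hub sets the direction of selection.

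## 3 Discussion

On a regular graph with $N\ge3$, raising the degree lowers $\sigma$. On a suitably organized graph with $N\ll m\ll N^2$ links, each link instead contributes asymptotically $b-c$, and no graph does better. Selection weaker than $1/N$ by almost a further factor of $N$ is then enough for nearly perfect relative accuracy.

Stars of cliques appear in earlier work [6,11]. The new ingredient is a growing number of clique sizes, with their multiplicities and path lengths balanced against each other. It also has a consequence for constant selection. Allen et al. [11] express the first-order response through an effective population size $N_{\rm eff}=\sum_i\pi_i\tau_i$, where $\pi$ is the stationary distribution and $\tau_i$ is the remeeting time. Their best examples have $N_{\rm eff}/N\to3/2$. Our unweighted graphs give $N_{\rm eff}/N\to\infty$ (Supplementary Section 4).

The results are asymptotic, and the constants in the construction are far too large for practical design. The rare-exploration limit is taken before $N\to\infty$. We have not determined the limiting error in case 2 of Theorem 3, or the exact constant in $\max\sigma\asymp(b-c)^2N^2/b$. Whether unequal sample allocations can lower the threshold below $N^{-2}$ also remains open.

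## 4 Methods

We use the degree-weighted martingale of neutral drift [12], perturbed test functions [13], and coalescing random walks [4,14]. Proposition 4 is proved in the Supplementary Information.

Replacing $(\theta,b,c)$ by $(\theta b,1,c/b)$, we assume $b=1$ and $0<c<1$. All implied constants are absolute. Each vertex updates at rate one in continuous time, which leaves fixation probabilities unchanged. Write $\mathcal L_\theta$ for the generator, $V=2m(G)$ for the total degree, and $\Delta$ for the maximum degree.

### 4.1 Analysis of the drift

Define the local quantities

$$y_j=\frac1{k_j}\sum_{i\sim j}x_i,\qquad r_j=|y_j-x_j|,\qquad z_j=\frac1{k_j}\sum_{i\sim j}|y_i-x_j| .$$

Thus $r_j$ and $z_j$ are the probabilities that a walk of one or two steps from $j$ ends at the opposite strategy. The neutral flip rate of $j$ is $r_j$. Put

$$M=\sum k_jx_j,\qquad I=\sum k_jr_j,\qquad J=\sum k_jr_j(1-r_j),$$

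$$Q=\sum k_j^2r_j,\qquad Z=\sum k_j^2z_j,\qquad Y=\sum k_j^2r_jz_j,$$

$$D=(1-c)\sum k_j^2x_jz_j-Y.$$

For a function $F$ of the state, let $\|F\|=\max_{x,i}|F(x^i)-F(x)|/k_i$, where $x^i$ is $x$ with coordinate $i$ flipped. Then $\|I\|\le2$. For a fixed polynomial $f$, the sum $\sum k_j^2f(x_j,y_j)$ has norm $O(\Delta)$, because flipping $i$ changes its own term by $O(k_i^2)$ and each neighbor's term by $O(\Delta)$. Note that $r_j=x_j+y_j-2x_jy_j$ is such a polynomial.

**Lemma 5.** *If $\theta\Delta\le1$, then vertex $i$ flips at rate $r_i(1+O(\theta\Delta))$, and*

$$\mathcal L_\theta M=\theta D+O(\theta^2\Delta Z),\qquad |(\mathcal L_\theta-\mathcal L_0)F|\le C\theta\|F\|Z .$$

*Proof.* The first claim follows from $|u_j|\le k_j$. Let $\hat y_i$ be the probability that $i$ copies a sharer when it updates. Then

$$k_i(\hat y_i-y_i)=\frac{\sum_{j\sim i}(e^{\theta u_j}-1)(x_j-y_i)}{k_i^{-1}\sum_{j\sim i}e^{\theta u_j}}=\theta\sum_{j\sim i}u_j(x_j-y_i)\bigl(1+O(\theta\Delta)\bigr).$$

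We have $x_j-y_i=(2x_j-1)|x_j-y_i|$ and $(2x_j-1)u_j=k_j((1-c)x_j-r_j)$. Since $\sum k_iy_i=M$, summing over $i$ gives the formula for $\mathcal L_\theta M$. Summing absolute values gives $\sum_ik_i|\hat y_i-y_i|\le C\theta Z$. This proves the last claim, because selection changes the flip rate of $i$ by $|\hat y_i-y_i|$. ∎

**Lemma 6.** *On every graph $0\le J\le Y$, and there is a function $\Psi$ with $\|\Psi\|\le C\Delta$ such that*

$$D+\mathcal L_0\Psi=\frac{1-c}4\,Q-\frac{1-c}2\,(Y-J)-cY. \tag{4}$$

*Proof.* Keeping only the diagonal terms of a product,

$$k_j^2r_jz_j=\sum_{i\sim j}|x_i-x_j|\sum_{i'\sim j}|y_{i'}-x_j|\ge\sum_{i\sim j}|x_i-x_j|(1-r_i).$$

Summing over $j$ gives $Y\ge J$.

Directly from the neutral rates,

$$\mathcal L_0x_j=-(2x_j-1)r_j,\qquad \mathcal L_0y_j=(2x_j-1)(r_j-z_j).$$

A flip of $j$ replaces $r_j$ by $1-r_j$. Flips of its neighbors move $r_j$ in steps of $\pm1/k_j$, with total drift $z_j-r_j$. Hence

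$$\mathcal L_0r_j=z_j-2r_j^2,\qquad \mathcal L_0[r_j(1-r_j)]=(1-2r_j)(z_j-r_j)-k_j^{-2}\sum_{i\sim j}r_i .$$

Also $\sum_jk_jz_j=\sum_i2k_iy_i(1-y_i)=2J$. Set

$$A=\sum k_j^2(2r_j-r_j^2)-\tfrac12I,\qquad B=\sum k_j^2(x_j+y_j).$$

The local identities give

$$\mathcal L_0Q\ge Z-2Q,\qquad \mathcal L_0I=4J-2I,\qquad \mathcal L_0A=2Z-2Y-2J-Q, \tag{5}$$

and $\mathcal L_0B=Z-2\sum k_j^2x_jz_j$. Substitution shows that $\Psi=\frac{1-c}4(2B-A)$ satisfies (4). ∎

### 4.2 From the drift to fixation probabilities

**Lemma 7.** *There are absolute constants $\delta_0,C>0$ with the following property. Let $|a|\le2$, let $F$ be a function of the state, and suppose $\delta=\theta(\Delta+\|F\|)\le\delta_0$.*

*(i) If $D+\mathcal L_0F\le aQ/4$ in every state, then $\Lambda\le\theta m(G)(a+C\delta)_++C\delta$.*

*(ii) If $D+\mathcal L_0F\ge aQ/4$ in every state and $a>C\delta$, then $\Lambda\ge\theta m(G)(a-C\delta)-C\delta$.*

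*Proof.* For small $\delta_0$, Lemma 5 and (5) give

$$\mathcal L_\theta(M+\theta F)=\theta(D+\mathcal L_0F)+O(\theta\delta Z),\qquad \mathcal L_\theta Q\ge Z/2-2Q.$$

In case (i), put $\Phi=M+\theta F-C_1\theta\delta Q$, shifted so that $\Phi(\mathbf 0)=0$. For $C_1$ large, the last term absorbs the error in $Z$, so

$$\mathcal L_\theta\Phi\le\theta(a/4+2C_1\delta)Q.$$

Since $\|\Phi-M\|=O(\delta)$, turning $i$ into a sharer raises $\Phi$ by $k_i(1+O(\delta))$. In particular $V':=\Phi(\mathbf 1)=V(1+O(\delta))$. For $0<\mu\le2\theta$, Taylor expansion gives

$$e^{\mu\Phi}\mathcal L_\theta e^{-\mu\Phi}=-\mu\,\mathcal L_\theta\Phi+\tfrac12\mu^2Q\,(1+O(\delta)).$$

For $C_2$ large, this is nonnegative whenever $\mu>\theta(a+C_2\delta)_+/2$. By optional stopping, the probability that sharing fixes is then at most

$$f=\frac{1-e^{-\mu\Phi}}{1-e^{-\mu V'}}.$$

Let $\mathbf 1_v$ be the state whose only sharer is $v$. Then

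$$f(\mathbf 1_v)=\frac{\mu k_v(1+O(\delta))}{1-e^{-\mu V'}},\qquad 1-f(\mathbf 1-\mathbf 1_v)=e^{-\mu V'}\,\frac{\mu k_v(1+O(\delta))}{1-e^{-\mu V'}} .$$

Averaging over $v$ gives $\Lambda\le\mu V'+O(\delta)$. Letting $\mu$ decrease to its lower limit proves (i).

For (ii), take $\Phi=M+\theta F+C_1\theta\delta Q$ and $\mu=\theta(a-C_2\delta)/2>0$. Now $\mathcal L_\theta\Phi\ge\theta(a/4-2C_1\delta)Q$, so $e^{-\mu\Phi}$ is a supermartingale. The same calculation gives $\Lambda\ge\mu V'-O(\delta)$. ∎

Apply (i) with $F=\Psi$ and $a=1-c$. Uniformly over connected graphs, as $\theta N\to0$,

$$\Lambda(G)\le\theta m(G)(1-c+o(1))+o(1). \tag{6}$$

### 4.3 Analysis of the hierarchical network

Let $\mathcal A$ be the generator of two independent rate-one walks on $G$. It is self-adjoint for the inner product $(f,f')=\sum_{i,j}k_ik_jf(i,j)f'(i,j)$.

On $G_{N,m}$, let $H(i,j)$ be the probability that walks from $i$ and $j$ first meet, possibly at time zero, away from $h$. Then $\mathcal AH=0$ off the diagonal. Put

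$$\varepsilon(i)=\frac1V\sum_jk_jH(i,j),\qquad d_x(i,j)=(x_i-x_j)^2,\qquad g(x)=\tfrac12(H,d_x).$$

By Proposition 4(c), $\|g\|\le V\max_i\varepsilon(i)\le Cm^2/N^2$.

For $i\ne j$ we have $\mathcal L_0(x_i-x_j)^2=\mathcal Ad_x(i,j)$, while $\mathcal Ad_x(i,i)=2r_i$. Moreover $(H,\mathcal Ad_x)=(\mathcal AH,d_x)=0$, because $d_x$ vanishes on the diagonal. Therefore

$$\mathcal L_0g=\tfrac12(H,\mathcal Ad_x)-\sum_ik_i^2H(i,i)\,r_i=-\sum_{i\ne h}k_i^2r_i .$$

Every leaf $i$ has $y_i=x_h$, so $z_h\le\zeta$. It follows that $Y\le\zeta Q-\mathcal L_0g$. The right side of (4) is at least $\frac{1-c}4Q-Y$, and hence

$$D+\mathcal L_0(\Psi-g)\ge\tfrac14(1-c-4\zeta)\,Q.$$

Put $\delta=\theta(N+m^2/N^2)$. For large $N$, and $\delta$ below a positive constant depending only on $c$, Lemma 7(ii) gives

$$\Lambda(G_{N,m})\ge\theta\,m(G_{N,m})\,(1-c-4\zeta-C\delta)-C\delta . \tag{7}$$

### 4.4 Proof of Theorem 1

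For $F$ vanishing at $\mathbf 0$ and $\mathbf 1$, let

$$\langle F\rangle=\sum_v\mathbb E_{\mathbf 1_v}\int_0^\infty F(x(t))\,dt$$

under neutral drift. On a fixed graph, Dynkin's formula for $M$ and Lemma 5 give $N\rho_S=1+\theta\langle D\rangle/V+O(\theta^2)$. Exchanging the two strategies preserves neutral drift and every $r_j$ and $z_j$. It gives $N\rho_W=1-\theta\langle D(\mathbf 1-\cdot)\rangle/V+O(\theta^2)$. Thus

$$V\sigma=(1-c)\langle Z-2Y\rangle-2c\langle Y\rangle . \tag{8}$$

By (5) and $J\le Y$, we have $2(Z-2Y)\le Q+\mathcal L_0A$. The function $A$ is nonnegative and vanishes at both absorbing states, so $\langle\mathcal L_0A\rangle=-\sum_vA(\mathbf 1_v)\le0$. Since $Q=\mathcal L_0(M^2)$, we also have $\langle Q\rangle=V^2-\sum k_v^2$, a form of the remeeting-time identity of [4]. Hence

$$\langle Z-2Y\rangle\le V^2/2.$$

To bound $\langle Y\rangle$, choose $j$ with probability $k_j/V$. Let $i$ and $l$ be the endpoints of independent walks of one and two steps from $j$. The ancestral lines of $j,i,l$ are coalescing rate-one walks [14]. Let $T$ be the first time that the line of $j$ meets either of the others.

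If $T>t$, placing the initial sharer at the ancestor of $j$ gives $x_j(t)=1$ and $x_i(t)=x_l(t)=0$. Therefore $\langle Y\rangle\ge V\,\mathbb E[k_jT]$.

Each line is stationary, and the stationary mean of the reciprocal degree is $1/\bar k$. A line at $u$ jumps onto another given line at rate at most $1/k_u$. Also $\mathbb P(l=j)=1/\bar k$. Thus $\mathbb P(T\le t)\le(1+4t)/\bar k$. Since $\mathbb P(k_j<\bar k/2)\le1/2$,

$$\langle Y\rangle\ge\frac{V\bar k}2\int_0^\infty\Bigl(\frac12-\frac{1+4t}{\bar k}\Bigr)_+dt=\frac V{64}(\bar k-2)_+^2 .$$

Substitution into (8) proves (2).

For (3), fix a large $N$, divide (7) by $\theta$, let $\theta\downarrow0$, and use Proposition 4(a,b).

Finally, take $m=\lfloor\alpha(1-c)N^2\rfloor$ in (3), with $\alpha$ a small absolute constant. This gives the lower bound on $\max\sigma$. If $c\le1/2$, then (2) gives $\sigma\le(1-c)N^2/2\le(1-c)^2N^2$. If $c>1/2$, maximizing (2) over $\bar k$ gives $\sigma\le(1-c)N+4(1-c)^2N^2$. ∎

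### 4.5 Proofs of Theorems 2 and 3

Under the hypotheses of Theorem 2, $\theta N\to0$. By (6), $\Lambda\le(1-c)\vartheta+o(1)$ for every admissible graph, and (1) gives the lower bound on the error. In (7) we have $\delta=\theta m(N/m+m/N^2)\to0$. Hence $\Lambda(G_{N,m})\to(1-c)\vartheta$. Since $\omega(G_{N,m})\to0$, this proves Theorem 2. ∎

For Theorem 3, the lower bounds in cases 1 and 2 follow from (6) and $m(G)\le N^2/2$. The upper bounds are obtained as follows.

- In case 1, apply Theorem 2 with $m=\lfloor N^{3/2}\rfloor$ and $\vartheta=0$.
- In case 2, take $m=\lfloor\alpha N^2\rfloor$ in (7). Then $\theta m\to\alpha\vartheta$ and $\delta\to\alpha^2\vartheta$, so $\liminf\Lambda>0$ for sufficiently small fixed $\alpha$.
- In case 3, apply Theorem 2 with $m=\lfloor\vartheta/\theta\rfloor$ for an arbitrarily large fixed $\vartheta$.

On a $k$-regular graph, $Z=2kJ$ and $Q=kI$. Write $\simeq$ for equality up to a term $\mathcal L_0F$ with $\|F\|=O(k)$. By (5),

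$$J\simeq\frac Q{2k},\qquad Y\simeq(2k-1)J-\frac Q2\simeq\frac{k-1}{2k}Q.$$

Then (4) gives $D\simeq\frac12(1/k-c)Q$. If $k\ge2/c$, Lemma 7(i) with $a=-c$ gives $\Lambda\le o(1)$. If $k<2/c$, then $\theta m(G)\to0$, and (6) gives the same conclusion. Hence $\mathcal E\ge1/2-o(1)$. ∎

## Supplementary Information

This supplement proves Proposition 4. Section 1 fixes the parameters and proves (a) and (b). Section 2 bounds meeting times by the flow method for electrical networks [15]. Section 3 deduces (c), and Section 4 treats the effective population size.

### 1 Choice of parameters

Let $L$ be the least integer with $2^{7L}\ge32m/N$, and let $L_0=\lfloor L/5\rfloor$. Both tend to infinity, and $2^{7L}<2^{12}m/N$. Put

$$m'=m-N2^{7L_0},\qquad m_*=\sum_{q=L_0+1}^L2^{6(L-q)}\left[\binom{v_q}2+\ell_q\right],\qquad K=\lfloor m'/m_*\rfloor .$$

Then $m'=m(1-o(1))$ and $2^{14L}/4\le m_*\le2^{14L}$. For large $N$ it follows that

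$$K\ge2^{-25}N^2/m\ge4,\qquad K2^{7L}\le N/8. \tag{S1}$$

For $L_0<q\le L$, attach $n_q=K2^{6(L-q)}$ lollipops of level $q$. They use at most $4K2^{7L}\le N/2$ vertices. Next attach the largest number $n_{L_0}$ of lollipops of level $L_0$ that leaves at least $N2^{-L_0}$ vertices unused. The remaining $n$ vertices become leaves.

Since $v_{L_0}\le N^{1/5}$, we have $n=o(N)$, and for large $N$

$$k_h\ge n\ge K2^{7L-L_0},\qquad n_{L_0}\ge\tfrac18N2^{-7L_0}\ge K2^{7(L-L_0)}. \tag{S2}$$

The levels above $L_0$ have $Km_*$ edges, a number between $m'(1-1/K)$ and $m'$. There are at most $N2^{7L_0}$ other edges. This proves (a).

At most $N2^{-4L_0}$ vertices lie on sticks, and every clique vertex has degree at least $2^{7L_0}-1$. Thus $\omega\to0$. There are at most $N2^{-7L_0}$ lollipops, so $\zeta\le2^{-6L_0}$. This proves (b).

By (S1), part (c) follows once we show that $\max_i\varepsilon(i)\le C/K$.

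### 2 Bounds on meeting times

Let $\eta(i,j)$ be the expected meeting time of the two walks. It vanishes on the diagonal, and $\mathcal A\eta=-1$ elsewhere.

The pair walk is an electrical network in which the edge from $(i,j)$ to $(i',j)$ has conductance $k_j$, and likewise in the other coordinate. Its Dirichlet form is $\mathcal D(f,f')=-(f,\mathcal Af')$. The energy of a flow is the sum over edges of the squared flow divided by the conductance. The square root of the energy is a norm.

**Lemma S1.** *Suppose $\eta$ equals $t>0$ on a set $O$. If a unit flow from a probability distribution on $O$ to $(h,h)$ has energy $\mathcal R$, then $t\le V^2\mathcal R$.*

*Proof.* Let $f=\min(\eta,t)$. Then $\mathcal D(f,f)\le\mathcal D(f,\eta)=(f,1)\le tV^2$. Pairing the flow with the increments of $f$ and applying Cauchy–Schwarz gives $t^2\le\mathcal R\,\mathcal D(f,f)$. ∎

Define

$$P_q=\frac{\ell_q}{(n_qv_q)^2}=\frac{2^{q-12L}}{K^2}\quad(q>L_0),\qquad P_{L_0}=\frac{\ell_{L_0}}{n\,n_{L_0}} .$$

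By (S2) and $5L_0\le L$, we have $P_{L_0}\le2^{L_0-12L}/K^2$. Therefore $P_{q-1}\le P_q/2$ for every $q>L_0$.

**Lemma S2.** *For $u\ne h$,*

$$\frac{\eta(h,u)}{CV^2}\le\begin{cases}P_q,&u\text{ inner, of level }q,\\ P_q+1/(n\,n_qv_q),&u\text{ a door of level }q,\\ \ell_q/(n\,n_q),&u\text{ on a stick of level }q,\\ 1/n^2,&u\text{ a leaf.}\end{cases}$$

*Proof.* Let $U_q$ be the set of inner vertices of level $q$. Their total degree is $V_q=n_q(v_q-1)^2$. In $G$, send a unit flow along shortest paths from the uniform distribution on $U_q$ to $h$. With unit conductances, its energy is $\mathcal R_q\le2\ell_q/n_q$.

In the pair network, move one coordinate along this flow or its reverse. The energy is $\mathcal R_q/V_{q'}$ if the other coordinate is uniform on $U_{q'}$, and $\mathcal R_q/k_h$ if it is at $h$. For $q>L_0$, consider the two moves

$$\{h\}\times U_q\ \longrightarrow\ U_{q-1}\times U_q\ \longrightarrow\ U_{q-1}\times\{h\}.$$

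Their energies are $\mathcal R_{q-1}/V_q$ and $\mathcal R_q/V_{q-1}$. Both are $O(P_q)$, because $n_{q-1}\ge n_q$.

Exchange the roles of the coordinates and repeat down to level $L_0$. Finish by moving to $(h,h)$, with energy $\mathcal R_{L_0}/k_h\le2P_{L_0}$. The sum of these flows has energy at most

$$C\Bigl(\sum_{q'=L_0}^{q}\sqrt{P_{q'}}\Bigr)^2\le CP_q.$$

By symmetry, $\eta$ is constant on $\{h\}\times U_q$, so Lemma S1 gives the first bound.

For doors, first move the second coordinate from the doors of level $q$ to $U_q$. This has energy $1/(k_hn_q(v_q-1))$. Then use the preceding flow.

For stick vertices at a given level and depth, move the second coordinate directly to $h$, with energy at most $\ell_q/(k_hn_q)$. For leaves, the direct move has energy $1/(k_hn)$. In each case $\eta$ is constant on the source set, and Lemma S1 applies. ∎

### 3 Location of the first meeting

Let $\Gamma$ range over the components of $G-h$. Write $w_\Gamma$ for the total degree of $\Gamma$, and $a_\Gamma$ for its unique vertex adjacent to $h$.

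For $i,j\in\Gamma$, let $H_\Gamma(i,j)$ be the probability that the walks meet before either visits $h$. Set $H_\Gamma=0$ elsewhere. Then $H_\Gamma\le H$, with equality on the diagonal of $\Gamma$. The function $\mathcal AH_\Gamma$ is supported on that diagonal and on the pairs $(h,u)$ and $(u,h)$ with $u\in\Gamma$. At these pairs,

$$k_hk_u\,\mathcal AH_\Gamma(h,u)=k_uH_\Gamma(a_\Gamma,u)=:\kappa_u .$$

Always $\kappa_u\le k_u$. Suppose that $u$ is inner and of level $q$. The walk from $a_\Gamma$ leaves the stick after mean time $\ell_q-1$, and it leaves through the door with probability $1/\ell_q$. The other walk leaves the inner vertices at rate $1/(v_q-1)$. Hence

$$H_\Gamma(a_\Gamma,u)\le\frac1{\ell_q}+\frac{\ell_q-1}{v_q-1}\le\frac2{\ell_q}.$$

Adding the stick and the door, we obtain for each lollipop of level $q$

$$\sum_{u\in\Gamma}\kappa_u\le4v_q^2/\ell_q. \tag{S3}$$

**Stationary starting points.** Let $\bar\varepsilon=(H,1)/V^2$ be the stationary mean of $\varepsilon$. The function $H-\sum_\Gamma H_\Gamma$ vanishes on the diagonal, and $(\mathcal AH,\eta)=0$. Therefore

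$$\Bigl(H-\sum_\Gamma H_\Gamma,\,1\Bigr)=\Bigl(H-\sum_\Gamma H_\Gamma,\,-\mathcal A\eta\Bigr)=\sum_\Gamma(\mathcal AH_\Gamma,\eta)=2\sum_{u\ne h}\kappa_u\eta(h,u).$$

Since $(H_\Gamma,1)\le w_\Gamma^2$,

$$\bar\varepsilon\le\sum_\Gamma\frac{w_\Gamma^2}{V^2}+\frac2{V^2}\sum_{u\ne h}\kappa_u\eta(h,u). \tag{S4}$$

The first sum is at most $\max_\Gamma w_\Gamma/V\le1/K$, because there are $K$ largest components. By Lemma S2 and (S3), level $q$ contributes to the second term at most

$$Cn_q\left(\frac{v_q^2}{\ell_q}P_q+\frac1{n\,n_q}+\frac{\ell_q^2}{n\,n_q}\right)\le C\left(\frac{n_qv_q^2P_q}{\ell_q}+\frac{\ell_q^2}n\right).$$

Here $n_qv_q^2P_q/\ell_q$ equals $1/n_q$ for $q>L_0$, and equals $v_{L_0}^2/n$ for $q=L_0$. The leaves contribute $O(1/n)$. Now

$$\sum_{q>L_0}\frac1{n_q}\le\frac2K,\qquad v_{L_0}^2+\sum_q\ell_q^2\le3\cdot2^{6L},\qquad n\ge K2^{6L}.$$

Thus (S4) gives $\bar\varepsilon\le C/K$.

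**An arbitrary first starting point.** Sum $k_ik_j\mathcal AH(i,j)$ over $j$. The moves of the second walk cancel by stationarity. For $i\in\Gamma$ this gives

$$\sum_{i'\sim i}\bigl(\varepsilon(i)-\varepsilon(i')\bigr)=-\frac{k_i^2}V\mathcal AH(i,i)\in\Bigl[\,0,\ -\frac{k_i^2}V\mathcal AH_\Gamma(i,i)\Bigr]. \tag{S5}$$

So $\varepsilon$ is superharmonic away from $h$ and attains its minimum at $h$. In particular $\varepsilon(h)\le\bar\varepsilon$. Since $(\mathcal AH_\Gamma,1)=0$, the upper limits in (S5) sum over $i\in\Gamma$ to

$$\beta_\Gamma=\frac2V\sum_{u\in\Gamma}\kappa_u.$$

Take an edge $ii'$ with $i\in\Gamma$ and $\varepsilon(i)>\varepsilon(i')$. Sum (S5) over $\{u\in\Gamma:\varepsilon(u)\ge\varepsilon(i)\}$. Internal edges cancel and all boundary terms are nonnegative, so $\varepsilon(i)-\varepsilon(i')\le\beta_\Gamma$.

Every vertex of level $q$ is within distance $\ell_q+1$ of $h$. By (S3) and $V\ge Kv_L(v_L-1)$,

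$$\varepsilon(i)\le\bar\varepsilon+16v_q^2/V\le C/K .$$

A leaf satisfies $\varepsilon(i)\le\bar\varepsilon+2/V$. This completes the proof of Proposition 4. ∎

### 4 Effective population size

In the notation of [11], $\pi_h=k_h/V$ and $\tau_h=1+\mathcal A\eta(h,h)$. The identity

$$(1-H,\mathcal A\eta)=-(\mathcal AH,\eta)=0$$

gives $\pi_h^2\tau_h=1-\bar\varepsilon$. Take $m=\lfloor\alpha N^2\rfloor$ with $\alpha$ a sufficiently small constant. Then $\bar\varepsilon\le1/2$, $V$ has order $N^2$, and $k_h=o(N)$. Hence

$$\frac{N_{\rm eff}}N\ge\frac{\pi_h\tau_h}N\ge\frac V{2Nk_h}\longrightarrow\infty .$$
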